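# THE COMPLEXITY OF THE APPROXIMATE GRADIENT PROJECTION CONDITION AND OF ITS CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how hard it is to verify the Multiobjective Approximate Gradient Projection (MAGP) condition, and the constraint qualifications that accompany it, at a given rational point of a problem with rational polynomial data. MAGP is complete for the existential theory of the reals, $\exists\mathbb R$. The Cone-Continuity Property (CCP) is $\forall\mathbb R$-complete. Abadie's condition, the weakest constraint qualification valid for all numbers of objectives, is $\forall\exists\mathbb R$-complete. We also prove two lower bounds that do not depend on the definitions chosen. Every constraint qualification implied by CCP is coNP-hard. Every necessary optimality condition that implies the approximate KKT condition is at least as hard as the P-matrix linear complementarity problem, and as deciding the sign of an integer given by an arithmetic circuit.

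## 1 INTRODUCTION

This paper concerns the multiobjective problem

$$\text{Minimize } F(x) \text{ subject to } x\in\Omega, \tag{1}$$

with $F=(f_1,\dots,f_r)$ and $\Omega=\{x\in\mathbb R^n: h(x)=0,\ g(x)\le 0\}$.

Martínez and Svaiter [18] found a necessary optimality condition for $r=1$, the Approximate Gradient Projection condition, which needs no constraint qualification. Ramos, Sánchez and Schuverdt [20] carried it over to (1) under the name MAGP. Together with the approximate Karush-Kuhn-Tucker (AKKT) condition of [15], their results form the chain

$$\text{local weak Pareto}\ \Rightarrow\ \text{MAGP}\ \Rightarrow\ \text{AKKT}\ \overset{\text{CCP}}{\Longrightarrow}\ \text{weak-regular}. \tag{2}$$

Here CCP is the Cone-Continuity Property of [6], and a weak-regular point is one that has KKT multipliers.

Much work has gone into refining such chains, by strengthening the sequential condition [4, 8] or by weakening the constraint qualification [5, 6, 7, 16]. The classical notions that they improve upon, the Fritz-John and Mangasarian-Fromovitz conditions, can be checked by linear programming. We ask whether the newer notions can be checked efficiently, or at least be replaced by others that do the same job and can be checked.

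For polynomial data we obtain the following answers.

- MAGP is $\exists\mathbb R$-complete, CCP is $\forall\mathbb R$-complete, and Abadie's condition is $\forall\exists\mathbb R$-complete (Theorems 2, 4 and 7).
- No condition lying between local weak Pareto optimality and AKKT has a polynomial-time test, unless the P-matrix linear complementarity problem and the circuit sign problem PosSLP are both solvable in polynomial time (Theorem 3).
- No constraint qualification implied by CCP has a polynomial-time test, unless P = NP. The same holds with CCP replaced by the CPG condition of [5], the error bound property, or pseudonormality (Theorem 5). By contrast, the CRSC condition of [5], which immediately precedes CPG in the usual hierarchy, has a randomized polynomial-time test (Theorem 6).

These are worst-case statements about a given point, with $n$ part of the input. They do not affect the use of MAGP as a stopping test, which costs one convex quadratic program per iterate.

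The closest earlier results concern testing local minimality [2, 19], testing stationarity of piecewise affine functions [25], and computing critical or KKT points [1, 13]. Bürgisser and Cucker [11] classified several local properties of semialgebraic sets. We know of no earlier complexity classification of sequential optimality conditions or of CCP. The hardness of local minimality does not give Theorem 3, because a necessary condition is free to accept points that are not optimal.

An *instance* consists of polynomials $F,h,g$ with rational coefficients and a rational point $x^*\in\Omega$. Polynomials are written as lists of monomials, with exponents in unary. The point $x^*$ is a *local weak Pareto point* if no feasible $x$ near $x^*$ has $f_l(x)<f_l(x^*)$ for all $l$.

The classes $\exists\mathbb R$, $\forall\mathbb R$ and $\forall\exists\mathbb R$ consist of the problems that reduce in polynomial time to the truth of sentences over the ordered field $\mathbb R$ with the indicated quantifier blocks. One has $\mathrm{NP}\subseteq\exists\mathbb R$, $\mathrm{coNP}\subseteq\forall\mathbb R$ and $\exists\mathbb R\cup\forall\mathbb R\subseteq\forall\exists\mathbb R$. Our reductions start from three known results.

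**Theorem 1**

*(a) [22] It is $\exists\mathbb R$-complete to decide whether rational quadratic forms $q_1,\dots,q_K$ have a common nonzero real zero.*

*(b) [23] For rational polynomials $q_k$ of degree at most two, it is $\forall\exists\mathbb R$-complete to decide whether for every $a\in[0,1]^n$ there is $b\in[0,1]^m$ with $q_k(a,b)=0$ for all $k$.*

*(c) [17] Let $G(y)=\frac1N\sum_{e=1}^N\sigma_e\,y_{i_e}y_{j_e}y_{k_e}$, where $\sigma_e=\pm1$ and each term has three distinct indices. For each fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $\max G\ge1-\varepsilon$ from $\max G\le\varepsilon$, the maximum being over $\{-1,1\}^n$.*

Part (a) follows from the version that asks for a zero of quadratic polynomials in the unit ball: homogenize with a variable $y_0$ and add the equation $\|y\|^2+s^2=y_0^2$. Part (b) follows from the version with one polynomial of bounded degree, by introducing an existential variable for each monomial.

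## 2 COMPLEXITY OF THE SEQUENTIAL OPTIMALITY CONDITIONS

Let $\Delta_r$ be the unit simplex of $\mathbb R^r$ and let $A=\{j:g_j(x^*)=0\}$. Put

$$K(x)=\Big\{\sum_i\lambda_i\nabla h_i(x)+\sum_{j\in A}\mu_j\nabla g_j(x):\ \lambda_i\in\mathbb R,\ \mu_j\ge0\Big\}.$$

The polar cone of $K(x^*)$ is the linearized cone $L$. The point $x^*$ is *weak-regular* if $-\sum_l\theta_l\nabla f_l(x^*)\in K(x^*)$ for some $\theta\in\Delta_r$.

For $\gamma\in[-\infty,0]$, let $\Omega(x,\gamma)$ be the set of points $x+d$ such that

1. $\nabla h_i(x)^Td=0$ for all $i$,
2. $\nabla g_j(x)^Td\le0$ whenever $g_j(x)\ge0$,
3. $g_j(x)+\nabla g_j(x)^Td\le0$ whenever $\gamma<g_j(x)<0$.

Throughout, $\gamma$ is fixed, and is either rational or $-\infty$.

**Definition 1** *[15, 20] The point $x^*$ satisfies MAGP$(\gamma)$ if there are $x^k\to x^*$ and $\theta^k\in\Delta_r$ with*

$$P_{\Omega(x^k,\gamma)}\Big(x^k-\sum_l\theta^k_l\nabla f_l(x^k)\Big)-x^k\to0,$$

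*where $P$ denotes orthogonal projection. It satisfies AKKT if there are $x^k\to x^*$, $\theta^k\in\Delta_r$ and $w^k\in K(x^k)$ with $\sum_l\theta_l^k\nabla f_l(x^k)+w^k\to0$.*

The first implication in (2) is Theorem 2 of [20]. The second follows from the KKT conditions of the projection, because the multipliers of the constraints outside $A$ vanish for large $k$.

The limits in Definition 1 can be removed by a standard device (see [11, 23]).

**Lemma 1** *There is an integer $c$ with the following property. If $\Theta(\varepsilon)$ is a prenex formula of length $N\ge2$, with one free variable and at most two quantifier blocks, then its truth value is constant on $(0,2^{-2^{N^c}}]$.*

*Proof.* By quantifier elimination [9, Theorem 14.16], $\Theta$ is equivalent to a Boolean combination of sign conditions on integer polynomials in $\varepsilon$ whose degrees and coefficient bit sizes are $2^{N^{O(1)}}$. By Cauchy's bound, their nonzero roots have modulus at least $2^{-2^{N^{O(1)}}}$. $\square$

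The number $2^{-2^{N^c}}$ is obtained from $1/2$ by $N^c$ squarings, so it has an existential definition of polynomial length.

**Theorem 2** *For each $r\ge1$, deciding MAGP$(\gamma)$ is $\exists\mathbb R$-complete, and so is deciding AKKT. Hardness holds for linear objectives and homogeneous quadratic equality constraints.*

*Proof.* Let $\Theta(\varepsilon)$ say that there are $x$ and $\theta\in\Delta_r$ such that $\|x-x^*\|\le\varepsilon$ and the residual in Definition 1 has norm at most $\varepsilon$. The projection onto a polyhedron is characterized by its KKT conditions. The cases in the definition of $\Omega(x,\gamma)$ require one disjunction for each $j$. Hence $\Theta$ is an existential formula of polynomial length. It is monotone in $\varepsilon$, so by Lemma 1 it holds for all $\varepsilon>0$ if and only if it holds at one value defined by repeated squaring. This proves membership in $\exists\mathbb R$. The argument for AKKT is the same.

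For hardness, take quadratic forms $q_k$ on $\mathbb R^n$ as in Theorem 1(a). Let $B_1,B_2,\dots$ be the symmetric matrices of the $q_k$, followed by the matrices of the bilinear forms $\lambda_iy_j-\lambda_jy_i$, $i<j$. The latter forms vanish exactly when $\lambda$ and $y$ are parallel. Thus the equations $\lambda^TB_ky=0$ have a solution with $\lambda\neq0$ and $y\ne0$ if and only if the $q_k$ have a common nonzero zero.

In the variables $x=(t,y,w)$, take $x^*=0$, let every objective be $f=-t$, and put

$$h(t,y,w)=\Big(tI+\sum_kw_kB_k\Big)y.$$

Then

$$\nabla(f+\lambda^Th)=\Big(\lambda^Ty-1,\ \ t\lambda+\sum_kw_kB_k^T\lambda,\ \ (\lambda^TB_ky)_k\Big). \tag{3}$$

Suppose that the $q_k$ have no common nonzero zero. By compactness there is $c>0$ with

$$\max_k|\lambda^TB_ky|\ge c\|\lambda\|\|y\|\ge c\,\lambda^Ty\qquad\text{for all }\lambda,y.$$

The first and third components of (3) therefore cannot both tend to zero. So AKKT fails, and hence MAGP$(\gamma)$ fails.

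Suppose instead that $y_0$ is a common zero of norm one. At $x=(s^2,sy_0,0)$, with $\lambda=y_0/s$, the vector (3) equals $(0,sy_0,0)$. The projection of $-\nabla f$ onto the kernel of $Dh(x)$ thus has norm at most $s$. Letting $s\downarrow0$ gives MAGP$(\gamma)$, and hence AKKT. $\square$

In the last step $\lambda=s^{-4}h(x)$ and $\|\lambda\|\|h(x)\|=s^2\to0$. The same instances therefore show that the complementary and positive AKKT conditions of [8] and [4] are $\exists\mathbb R$-hard.

In these instances the origin is never a local weak Pareto point, since $(t,0,0)$ is feasible for every $t$. So Theorem 2 leaves open the possibility of a stronger necessary condition that is easy to check. To address it, we need instances that are either optimal or not even AKKT. The next lemma produces them.

**Lemma 2** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ have components $\Phi_i(z)=z_i^3+Q_i(z)$ with $\deg Q_i\le2$, and assume that $D\Phi(z)$ is nonsingular for every $z$. Then $\Phi$ has a unique zero $z^*$. Given an affine function $\ell$, define the polynomial*

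$$g(t,v)=t^6\|\Phi(v/t)\|^2+t^7\ell(v/t),$$

*and consider minimizing $-t$ subject to $g(t,v)\le0$.*

*(a) If $\ell(z^*)>0$, the origin is a local minimizer.*

*(b) If $\ell(z^*)<0$, the origin does not satisfy AKKT.*

*Proof.* The map $\Phi$ is proper, because its cubic part vanishes only at $0$. A proper local diffeomorphism of $\mathbb R^n$ is a diffeomorphism, so $z^*$ exists and is unique. Write $S=\|\Phi\|^2$. Since $\nabla S=2D\Phi^T\Phi$, the only critical point of $S$ is $z^*$, and $\|\nabla S\|\ge c_0\sqrt S$ near $z^*$ for some $c_0>0$.

(a) We have $\ell>0$ on a neighbourhood of $z^*$. Outside it, $S>0$ and $S\ge c|\ell|$ for some $c>0$, since $S$ grows like $\|z\|^6$. Thus $S+t\ell>0$ everywhere when $0<t<c$. Hence no feasible point has $0<t<c$.

(b) Suppose that AKKT holds. Then, along a sequence of nonzero points $x=(t,v)\to0$,

$$\partial_tg>0,\qquad\|\nabla_vg\|=o(\partial_tg). \tag{4}$$

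Pass to a subsequence on which $x/\|x\|\to(\bar t,\bar v)$. Let $H$ be the homogeneous part of $g$ of degree six. Since $\partial_tg=O(\|x\|^5)$, (4) gives $\nabla_vH(\bar t,\bar v)=0$.

Now $H(0,v)=\sum_iv_i^6$ has no nonzero critical point, so $\bar t\ne0$. It follows that $\nabla S(\bar v/\bar t)=0$. Therefore $z=v/t$ tends to $z^*$.

Differentiating $g(t,tz)=t^6S(z)+t^7\ell(z)$ gives

$$\nabla_vg=t^5\big(\nabla S(z)+t\nabla\ell\big),\qquad \partial_tg+z^T\nabla_vg=t^5\big(6S(z)+7t\ell(z)\big).$$

Since $z$ is bounded, (4) turns the second identity into

$$(1+o(1))\,\partial_tg=t^5\big(6S(z)+7t\ell(z)\big). \tag{5}$$

By (4), (5) and the first identity, $\|\nabla S(z)+t\nabla\ell\|=o(S(z)+|t|)$. Hence $c_0\sqrt{S(z)}\le O(|t|)+o(S(z))$. As $S(z)\to0$, this forces $S(z)=O(t^2)$.

The right-hand side of (5) is then $t^6(7\ell(z^*)+o(1))$. It is eventually negative, whatever the sign of $t$. This contradicts (4). $\square$

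We apply the lemma to two problems for which we know of no polynomial-time algorithm.

In *P-LCP*, one is given a rational vector $q$ and an integer matrix $M$ whose principal minors are promised to be positive. One must find the unique $y^*\ge0$ such that $w^*=My^*+q\ge0$ and $y_i^*w_i^*=0$ for all $i$. Binary simple stochastic games reduce to this problem [14].

In *PosSLP* [3], one is given a program that starts from $\nu_0=1$ and computes $\nu_j=\nu_a\circ\nu_b$ for $j=1,\dots,s$, with $a,b<j$ and $\circ\in\{+,-,\times\}$. One must decide whether $\nu_s>0$.

The proof below borrows three ideas: monotone diagonal nonlinearities coupled by a P-matrix [21], the error bound for P-LCP of [12], and the simulation of circuits at a doubly exponentially small scale [24].

**Theorem 3** *Fix $r\ge1$. Let $\mathcal X$ be any property of instances with $r$ objectives such that*

$$\text{local weak Pareto}\ \Rightarrow\ \mathcal X\ \Rightarrow\ \text{AKKT}.$$

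*Then P-LCP can be solved in polynomial time with an oracle for $\mathcal X$, and PosSLP has a polynomial-time many-one reduction to $\mathcal X$. Only instances with linear objectives and one inequality of degree seven are needed.*

*Proof.* Take all objectives equal to $-t$ in Lemma 2. If $\mathcal X$ holds for that instance, then $\ell(z^*)\ge0$. If $\mathcal X$ fails, then $\ell(z^*)\le0$. It remains to encode the two problems by suitable maps $\Phi$.

*P-LCP.* Let $C_M=n!\,(\max_{i,j}|M_{ij}|)^n$. We first show that, for $\eta\ge0$,

$$u_i(Mu)_i\le\eta\ \text{ for all } i\quad\Longrightarrow\quad\|u\|_\infty\le C_M\sqrt\eta. \tag{6}$$

For each $i$, either one of $|u_i|$ and $|(Mu)_i|$ is at most $\sqrt\eta$, or $u_i$ and $(Mu)_i$ have opposite signs. In both cases some convex combination of the two numbers has modulus at most $\sqrt\eta$. So there is a diagonal matrix $D$, with entries in $[0,1]$, such that $\|(I-D+DM)u\|_\infty\le\sqrt\eta$.

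The determinant of $I-D+DM$ is affine in each diagonal entry of $D$. When these entries are $0$ or $1$, it is a principal minor of $M$ (or $1$), hence a positive integer. So the determinant is always at least $1$, and Cramer's rule gives (6).

The vectors $y^*,w^*$ are rational of polynomially bounded bit size. After dividing $q$ by a suitable power of two, we may assume $y^*,w^*\in[0,1]^n$. Introduce variables $z_{i,j}$ for $1\le i\le n$ and $0\le j\le k$. Put $y_i=1+z_{i,0}$ and

$$\Phi_{i,j}=z_{i,j}^3-z_{i,j+1}\quad(j<k),\qquad\Phi_{i,k}=z_{i,k}^3+(My+q)_i.$$

Suppose that $D\Phi(z)\zeta=0$, and let $u_i=\zeta_{i,0}$. Then $\zeta_{i,j+1}=3z_{i,j}^2\zeta_{i,j}$ for $j<k$, and

$$(Mu)_i=-u_i\prod_{j=0}^k3z_{i,j}^2.$$

By (6) with $\eta=0$ we get $u=0$, and hence $\zeta=0$. So Lemma 2 applies.

At the zero of $\Phi$, the vector $w=My+q$ satisfies $w_i=(1-y_i)^N$, where $N=3^{k+1}$ is odd. We claim that

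$$(y_i-y_i^*)(w_i-w_i^*)\le1/N.$$

If $y_i<0$ then $w_i>1$, and if $y_i>1$ then $w_i<0$. In both cases the product is negative. If $0\le y_i\le1$, the product is at most $y_i(1-y_i)^N\le1/N$. This proves the claim, and (6) gives

$$\|y-y^*\|_\infty\le C_M\,3^{-(k+1)/2}.$$

With $k$ polynomial in the input size, this error is below any prescribed exponentially small tolerance. The oracle, applied with $\ell=y_i-\tau$, certifies one of the inequalities $y_i\ge\tau$ and $y_i\le\tau$. Bisection on $[-1,2]$ therefore approximates $y$ to polynomially many bits. Continued fractions then recover $y^*$ exactly.

*PosSLP.* Replacing the output by $2\nu_s-1$, we may assume $\nu_s\ne0$. We introduce each new variable $z$ by an equation

$$z^3+z=\text{a polynomial of degree at most two in earlier variables}.$$

The resulting map $\Phi$ has a triangular Jacobian with positive diagonal, so Lemma 2 applies. The solution of each equation has the sign of the right-hand side and no larger modulus.

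Start with right-hand side $1/2$, and then use the square of the preceding variable $3s$ times. This produces a variable $z_{0,0}$ whose value $\delta$ satisfies $0<\delta\le2^{-2^{3s}}$.

For $l=1,\dots,s$, define quadratic forms by $q_{l,j}(u)=u_ju_0$ for $0\le j<l$. Let $q_{l,l}(u)$ be $u_au_b$ or $(u_a\pm u_b)u_0$, according to the $l$-th instruction. Since $\nu_0=1$, we have $q_{l,j}(\nu)=\nu_j$. Introduce $z_{l,j}$, for $0\le j\le l$, with right-hand side $q_{l,j}(z_{l-1,\cdot})$.

The rescaled values $u_{l,j}=z_{l,j}/\delta^{2^l}$ satisfy $u_{0,0}=1$ and

$$u_{l,j}+\delta^{2^{l+1}}u_{l,j}^3=q_{l,j}(u_{l-1,\cdot}).$$

By induction, $2|u_{l,j}|$ and $2|\nu_j|$ are at most $2^{2^l}$ for $j\le l$. Put $B=2^{2^s}$ and $E_l=\max_{j\le l}|u_{l,j}-\nu_j|$. Then $E_0=0$ and $E_l\le2BE_{l-1}+\delta^2B^3$. Consequently

$$E_s\le(2B)^{2s+3}\delta^2<1.$$

So $z_{s,s}$ has the sign of the nonzero integer $\nu_s$. Taking $\ell=z_{s,s}$ completes the reduction. $\square$

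One should not expect NP-hardness at the level of generality of Theorem 3. AKKT is in $\exists\mathbb R$, and by Lemma 1 so is the failure of local weak Pareto optimality. Suppose that separating optimal from non-AKKT instances were NP-hard or coNP-hard under many-one reductions. It would follow that $\mathrm{coNP}\subseteq\exists\mathbb R$.

## 3 COMPLEXITY OF THE CONSTRAINT QUALIFICATIONS

We turn to the hypothesis of the last implication in (2).

**Definition 2** *[6] The point $x^*$ satisfies CCP if $x^k\to x^*$, $w^k\in K(x^k)$ and $w^k\to w$ together imply $w\in K(x^*)$.*

**Theorem 4** *Deciding CCP is $\forall\mathbb R$-complete. Moreover, every property of $(h,g,x^*)$ that is implied by CCP, and under which MAGP$(\gamma)$ implies weak-regularity for all objectives, is $\forall\mathbb R$-hard. Hardness holds for two inequalities of degree at most seven.*

*Proof.* Let $\Psi(\delta,\varepsilon)$ say that there are $x$, $w\in K(x)$ and $u\in L$ with

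$$\|x-x^*\|\le\varepsilon,\qquad\|w\|\le1,\qquad\|u\|\le1,\qquad w^Tu\ge\delta.$$

This is an existential formula of polynomial length, monotone in both parameters. Since $K(x^*)$ is the polar of $L$, compactness shows that CCP fails if and only if, for some $\delta>0$, $\Psi(\delta,\varepsilon)$ holds for every $\varepsilon>0$.

Apply Lemma 1 to the formula $\forall\varepsilon>0\ \Psi(\delta,\varepsilon)$ to fix $\delta$. Include the definition of this $\delta$ in the existential block, and apply the lemma again to fix $\varepsilon$. Thus the failure of CCP is in $\exists\mathbb R$.

For hardness, take forms $q_k$ as in Theorem 1(a) and put $p=\sum_kq_k^2$. At the origin, consider the constraints

$$g_1(t,v)=-t\le0,\qquad g_2(t,v)=-t\big(p(v)-\|v\|^6\big)-t^3\le0.$$

Here $K(0)$ is the ray generated by $(-1,0)$.

Suppose that the $q_k$ have no common nonzero zero. Then $p$ is a positive definite quartic form. Near the origin, for suitable $c,C>0$,

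$$\partial_tg_2\le-c(t^2+\|v\|^4),\qquad\|\nabla_vg_2\|\le C|t|\|v\|^3\le C\|v\|(t^2+\|v\|^4).$$

Every $w=(w_t,w_v)\in K(t,v)$ therefore satisfies $w_t\le0$ and $\|w_v\|\le(C/c)\|v\||w_t|$. So CCP holds.

Suppose instead that $v_0$ is a common zero of norm one. At $x=(0,sv_0)$, with $s>0$, both constraints are active and $\nabla g_2(x)=(s^6,0)$. Hence $(1,0)\in K(x)$, and CCP fails. Moreover $\Omega(x,\gamma)=\{t=0\}$, so the MAGP residual of the objective $-t$ vanishes at $x$. The origin thus satisfies MAGP$(\gamma)$ for this objective without being weak-regular. $\square$

The second statement covers AGP-regularity [7]. We now give up the link with MAGP and allow any constraint qualification at all.

**Definition 3** *A property of $(h,g,x^*)$ is a constraint qualification if, whenever it holds and $x^*$ is a local minimizer of a continuously differentiable function $f$ on $\Omega$, one has $-\nabla f(x^*)\in K(x^*)$.*

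A constraint qualification for problems with $r$ objectives is also one in this sense, as is seen by repeating the objective. Besides CCP, three others appear in the next theorem.

- *CPG* [5] holds, in particular, if some of the active inequality gradients are positively linearly independent at $x^*$ and generate $K(x)$ for every $x$ near $x^*$.
- The *error bound property* asks that $\operatorname{dist}(x,\Omega)\le C(\|h(x)\|+\|g(x)_+\|)$ near $x^*$.
- *Pseudonormality* [10] asks that, whenever $\sum_i\lambda_i\nabla h_i(x^*)+\sum_{j\in A}\mu_j\nabla g_j(x^*)=0$ with $\mu\ge0$, one has $\sum_i\lambda_ih_i+\sum_{j\in A}\mu_jg_j\le0$ near $x^*$.

**Theorem 5** *Let $\mathcal Q$ be a constraint qualification that is implied by one of CCP, CPG, the error bound property, or pseudonormality. Then deciding $\mathcal Q$ is coNP-hard. Hardness holds for linear inequalities together with one homogeneous polynomial inequality of degree five (six in the case of pseudonormality).*

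*Proof.* Fix the constants

$$\delta=\frac1{216},\qquad R=\frac{60}\delta,\qquad\varepsilon=\frac1{4R^3},$$

and let $G$ be a cubic form as in Theorem 1(c). Let $\pi_i$ be the number of terms of $G$ that contain $y_i$, divided by $3N$. Then $\sum_i\pi_i=1$. Put $W(y)=\sum_i\pi_iy_i^4$, and consider at the origin the constraints

$$-t\le v_i\le t\quad(i=1,\dots,n),\qquad g(t,v)=t^2G(v)-\tfrac12t^5-\delta\,t\,W(v)\le0.$$

Since $\nabla g(0)=0$, the cone $L$ is generated by the vectors $(1,z)$ with $z\in[-1,1]^n$. Its polar $K(0)$ is generated by the gradients of the linear constraints.

*Case 1: $G(y)\ge1-\varepsilon$ for some $y\in\{-1,1\}^n$.* Then $g(1,y)\ge\frac12-\varepsilon-\delta>0$. The feasible set is a closed cone, so there is $\eta>0$ with $\|v-y\|_1\ge\eta$ whenever $(1,v)$ is feasible. For such points $\|v-y\|_1=\sum_i(1-y_iv_i)$. Hence the linear function

$$f(t,v)=\sum_i(t-y_iv_i)-\eta t$$

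is minimized over $\Omega$ at the origin. But $(1,y)\in L$ and $f(1,y)=-\eta<0$, so $-\nabla f\notin K(0)$. Every constraint qualification therefore fails.

*Case 2: $G\le\varepsilon$ on $\{-1,1\}^n$.* As $G$ is multilinear and odd, $|G|\le\varepsilon$ on $[-1,1]^n$. We first extend this bound to all of $\mathbb R^n$.

Given $y$, let $\bar y$ be its coordinatewise truncation to $[-R,R]$, so that $|G(\bar y)|\le\varepsilon R^3$. A product $y_iy_jy_k$ changes under truncation only if one of its factors exceeds $R$ in modulus. In that case it changes by at most $|y_iy_jy_k|\le(y_i^4+y_j^4+y_k^4)/R$. Averaging over the terms gives

$$|G(y)|\le\varepsilon R^3+\frac3RW(y)\qquad(y\in\mathbb R^n). \tag{7}$$

Let $z\in[-1,1]^n$. Since $G$ is a cubic form,

$$\nabla G(y)^Tz=\tfrac12\big(G(y+z)-G(y-z)\big)-G(z).$$

Also $W(y\pm z)\le8(W(y)+1)$. Combining these facts with (7), we obtain

$$2G(y)+\nabla G(y)^Tz\le4\varepsilon R^3+\frac{30W(y)+24}R=1+\frac{24}R+\frac\delta2W(y).$$

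The scalar inequality $a^4-4|a|^3\ge\frac12a^4-216$ gives

$$W(y)+\nabla W(y)^Tz\ge\tfrac12W(y)-216.$$

For $t\ne0$ and $y=v/t$, it follows that

$$t^{-4}\,\nabla g(t,v)^T(1,z)=2G(y)+\nabla G(y)^Tz-\tfrac52-\delta\big(W(y)+\nabla W(y)^Tz\big)\le-\tfrac12+\tfrac{24}R<0.$$

By continuity, $\nabla g(x)^T(1,z)\le0$ for every $x\in\mathbb R^{n+1}$. That is, $\nabla g(x)\in K(0)$, and so $K(x)=K(0)$ for all $x$. Hence CCP holds. CPG holds as well, since the gradients of the linear constraints are positively linearly independent.

By Euler's identity, $5g(x)=\nabla g(x)^Tx\le0$ on $L$. So $\Omega=L$, and the error bound property follows from Hoffman's bound for the linear constraints.

If $\mathcal Q$ is implied by one of these three properties, it thus holds in Case 2 and fails in Case 1. Theorem 1(c) gives coNP-hardness.

For pseudonormality, replace $g$ by $tg$. This changes neither $\Omega$ nor $K(0)$, so Case 1 is unaffected. In Case 2, (7) gives

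$$tg=t^6\big(G(y)-\tfrac12-\delta W(y)\big)\le0\qquad(t\neq0,\ y=v/t),$$

so $tg\le0$ everywhere. In a vanishing nonnegative combination of the gradients at the origin, only $tg$ can have a nonzero coefficient. Hence pseudonormality holds. $\square$

Theorem 5 applies, in particular, to quasinormality and to the conditions of Abadie and Guignard. It cannot be pushed one step further back along the implications CRSC $\Rightarrow$ CPG $\Rightarrow$ CCP of [5, 6], unless NP = RP. Recall that, with $J_-=\{j\in A:-\nabla g_j(x^*)\in K(x^*)\}$, CRSC asks that the gradients of all the $h_i$ and of the $g_j$, $j\in J_-$, have constant rank near $x^*$.

**Theorem 6** *There is a randomized polynomial-time test that accepts every instance satisfying CRSC and rejects every other instance with probability at least $1/2$.*

*Proof.* Compute $J_-$ by linear programming, and let $\rho$ be the rank at $x^*$ of the matrix of these gradients. The rank cannot drop near $x^*$. So CRSC holds if and only if all minors of order $\rho+1$ vanish identically.

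Let $D$ bound the degrees of these minors. Choose a point uniformly in $\{1,\dots,2D+1\}^n$, and accept if the rank there is at most $\rho$. By the Schwartz-Zippel lemma, a nonzero minor is detected with probability at least $1/2$. $\square$

Finally, we consider the weakest hypothesis that yields multipliers for (1). Let $T$ be the Bouligand tangent cone to $\Omega$ at $x^*$. Abadie's condition is $T=L$. Weakest constraint qualifications for (1) are studied in [16]; we need only the following elementary fact.

**Lemma 3** *Abadie's condition holds if and only if, for every $r$ and every continuously differentiable $F$ having $x^*$ as a local weak Pareto point, $x^*$ is weak-regular.*

*Proof.* If $x^*$ is not weak-regular, separation gives $u\in L$ with $\nabla f_l(x^*)^Tu<0$ for all $l$. When $T=L$, there are then feasible points arbitrarily near $x^*$ that improve every objective.

Conversely, let $u\in L\setminus T$. Since $T$ is a closed cone, there is a linear map $F$ with $F(u)<0$ such that the polyhedral cone $\{F\le0\}$ meets $T$ only at $0$. For this $F$, the point $x^*$ is a local weak Pareto point and is not weak-regular. $\square$

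**Theorem 7** *Deciding Abadie's condition is $\forall\exists\mathbb R$-complete. Hardness holds for constraints of degree at most two.*

*Proof.* The inclusion $T\subseteq L$ always holds. The reverse inclusion says that, for all $u\in L$ and $\varepsilon>0$, there are $t\in(0,\varepsilon)$ and $u'$ with $\|u'-u\|<\varepsilon$ and $x^*+tu'\in\Omega$. This proves membership.

For hardness, take polynomials $q_k(a,b)$ as in Theorem 1(b). Let $Z$ be the compact set of those $a\in[0,1]^n$ for which a solution $b\in[0,1]^m$ exists. Define the quadratic forms $Q_k(s,u,w)=s^2q_k(u/s,w/s)$. In the variables $(t,v,s,u,w)$, impose

$$0\le v_i\le t,\qquad s=t^2,\qquad u=tv,\qquad0\le w_j\le s,\qquad Q_k(s,u,w)=0.$$

The linearized cone at the origin is

$$L=\{(t,v,0,0,0):0\le v_i\le t\}.$$

The nonzero feasible points are the points $(t,ta,t^2,t^2a,t^2b)$ with $t>0$, $a\in[0,1]^n$, $b\in[0,1]^m$ and $q_k(a,b)=0$ for all $k$. Therefore

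$$T=\{0\}\cup\{(t,ta,0,0,0):t>0,\ a\in Z\}.$$

Hence $T=L$ if and only if $Z=[0,1]^n$. $\square$
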